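# The adversarial stochastic shortest path problem with unknown transitions and path-dependent returns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in loop-free stochastic shortest path problems with unknown transition probabilities. The return of an episode may be any $[0,1]$-valued function of the whole path. This function changes arbitrarily over time and is disclosed after each episode. For returns that are sums of $L$ rewards, Neu, György and Szepesvári (2012) proved a regret bound of order $L|\mathcal X||\mathcal A|\sqrt T$, where $\mathcal X$ and $\mathcal A$ are the state and action spaces and $T$ is the number of episodes.

We propose an algorithm called "validated optimistic weights". Its regret against all history-dependent policies is of order $\sqrt{|\mathcal X||\mathcal A|T\ln(2M)}$ up to logarithmic factors, for every $T$. Here $M$ counts the classes of partial paths that the sequence of returns distinguishes, and need not be known. Sums of rewards have $M=1$, which after rescaling gives the minimax rate $L\sqrt{|\mathcal X||\mathcal A|T}$ with no lower-order term.

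We also prove a matching lower bound. It shows that changing rewards can be polynomially harder than fixed ones: when the goal is to reach a target total reward, a sequence of $K$ distinct reward functions multiplies the minimax regret by $\sqrt{\min\{K,L\}}$.

## 1 Introduction

This paper concerns an agent that repeatedly crosses a layered graph whose random transitions it does not know, while its payoffs are set by a process it cannot model. The aim is to do almost as well as the best policy in hindsight. Markov decision processes with arbitrary rewards and known dynamics were studied by Even-Dar et al. (2009) and, in the loop-free case, by Neu et al. (2010). Neu et al. (2012) gave the first guarantee for unknown dynamics.

Table 1 shows how that guarantee has since been improved. Li and Tsuchiya (2026) and Zhang (2026) reached the lower bound of Domingues et al. (2021) for large $T$, even with bandit feedback. Their bounds carry additive terms; that of Li and Tsuchiya dominates until $T$ is at least of order $L^2|\mathcal X|^7|\mathcal A|^5$. The bound of Levy et al. (2026) has no such term, but loses a factor $\sqrt L$.

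| paper | returns | feedback | regret bound |
|---|---|---|---|
| Neu et al. (2012) | sums | full | $LN\sqrt T$ |
| Rosenberg and Mansour (2019) | sums | full | $L\sqrt{\lvert\mathcal X\rvert NT}$ |
| Tiapkin et al. (2025) | sums | full | $L^3\sqrt{NT}$ |
| Schlisselberg et al. (2026) | sums | full | $L^{3/2}\sqrt{NT}+L^3\lvert\mathcal X\rvert N$ |
| Levy et al. (2026) | sums | bandit | $L^{3/2}\sqrt{NT}$ |
| Li and Tsuchiya (2026) | sums | bandit | $L\sqrt{NT}+L^2\lvert\mathcal X\rvert N^2\max\{N,L^2\}$ |
| Zhang (2026) | sums | bandit | $L\sqrt{NT}$ + lower-order terms |
| this paper | sums | full | $L\sqrt{NT}$ |
| this paper | memory $M$ | full | $L\sqrt{NT\ln(2M)}$ |
| this paper | arbitrary | full | $L^{3/2}\sqrt{NT}$ |

Table 1: Regret bounds for unknown transitions, up to logarithmic factors, with $N=|\mathcal X||\mathcal A|$. In this table returns lie in $[0,L]$.

These results rely on the return being a sum of per-step rewards, and many objectives are not of this form. A courier facing changing traffic may care about arriving on time, and an inventory manager facing changing prices may care about meeting a profit target. Regret bounds are known for a *fixed* path-dependent return (Chatterji et al., 2021), including returns computed by an automaton (Bourel et al., 2023; Lin and Zhang, 2024). We ask what happens when such returns change adversarially.

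### 1.1 Our contributions

We strengthen the main theorem of Neu et al. (2012) in three ways: additivity is dropped, the comparator may depend on the history, and the bound is optimal up to logarithmic factors for every $T$ (Theorem 1). For sums, the leading term is that of Li and Tsuchiya (2026) and Zhang (2026), who need less feedback than we do. In that case our gain is the removal of their additive terms.

For sums, changing the rewards does not raise the minimax regret. We show that this fails for the probability of reaching a target (Theorem 2 and Corollary 1). Each return is then computed by a small counter, yet the sequence can be as hard as arbitrary functions of the path. Thus the regret is governed by the memory of the whole sequence, which can far exceed that of any single return.

Our algorithm uses local exponential weights, as in Even-Dar et al. (2009), with the soft backups of the dilated entropy (Hoda et al., 2010). The bonus of Schlisselberg et al. (2026) serves the same purpose as these backups.

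The difficulty is that the value estimates depend on the samples used to evaluate them. The profile argument of Zhang et al. (2025) controls this dependence, but only on average over state-action pairs. Tiapkin et al. (2025) and Schlisselberg et al. (2026) use it and restart the forecasters after every model update, which costs them a factor of at least $\sqrt L$.

We instead obtain optimism at *every* pair, so no restarts are needed. Each pair checks its estimates against held-out transitions and doubles its confidence level when the check fails. The profile argument then bounds the total cost of the doubling. That a holdout set stays valid when it rarely raises an alarm is an idea from adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015).

## 2 Problem formulation

The finite state space $\mathcal X$ consists of disjoint layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$. The action set $\mathcal A$ is finite with $|\mathcal A|\ge2$, and $N=|\mathcal X||\mathcal A|$. A *pair* of layer $l<L$ is an element $z\in\mathcal X_l\times\mathcal A$. Its successor is drawn from an unknown distribution $P(\cdot|z)$ on $\mathcal X_{l+1}$.

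A *path* is any sequence $u=(x_0,a_0,\dots,x_{L-1},a_{L-1},x_L)$ with $x_l\in\mathcal X_l$ and $a_l\in\mathcal A$. An initial segment of a path is a *history* $h$ if it ends with a state, and a *prefix* $g$ if it ends with an action. We write concatenation as juxtaposition.

The *return functions* $G_1,\dots,G_T$ map paths to $[0,1]$. They are fixed in advance and otherwise arbitrary. In episode $t$ the learner traverses a path $u_t$ and receives $G_t(u_t)$. Only then is it shown $G_t$.

Two prefixes $g,g'$ ending in the same pair are *equivalent* if, for each $t$, the difference $G_t(gw)-G_t(g'w)$ does not depend on the continuation $w$. The **memory** $M$ of the sequence is the largest number of equivalence classes at a single pair. Always $M\le N^L$. We keep two examples in mind.

**Sums.** Let $G_t(u)=\frac1L\sum_l r_t(x_l,a_l)$ with $r_t(x,a)\in[0,1]$. Then $M=1$. This is the problem of Neu et al. (2012), scaled by $1/L$.

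**The target criterion.** Let $r_t(x,a)\in\{0,\frac12,1\}$ and
$$G_t(u)=\mathbb I\Big\{\sum_{l=0}^{L-1}r_t(x_l,a_l)\ge L/2\Big\}.\tag{1}$$
If $(r_t)$ contains at most $K$ distinct functions, then $M\le(2L+1)^K$, because the $K$ partial sums of a prefix determine its class.

## 3 Tools for SSPs

A *policy* $\pi$ assigns a distribution $\pi(\cdot|h)$ on $\mathcal A$ to each nonterminal history. Let $\mathbb E^\pi$ denote expectation over a path generated by $\pi$ and $P$. Put $v_t(\pi)=\mathbb E^\pi G_t$ and $V_T^*=\max_\pi\sum_tv_t(\pi)$. The regret of a learner that follows $\pi_t$ in episode $t$ is
$$\hat L_T=V_T^*-\sum_{t=1}^Tv_t(\pi_t).$$
For a confidence parameter $\delta\in(0,1)$, define
$$J=\lceil\log_2(T+1)\rceil,\qquad \iota=J^2+\ln\frac{16NT}{\delta},\qquad\kappa=\iota+\ln M.$$
The letters $c$ and $C$ denote positive universal constants, and $\tilde O$ hides powers of $\ln(NT)$.

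Let $S$ be a sample of $k\ge2$ independent successors of a pair $z$, and let $f$ be a $[0,1]$-valued function on the next layer. Write $Pf$ and $\sigma^2$ for the mean and variance of $f$ under $P(\cdot|z)$. Write $\bar f$ and $\hat\sigma^2$ for its sample mean and unbiased sample variance. Define
$$\mathrm{UCB}(f,S,\gamma)=\bar f+\hat\sigma\sqrt{\gamma/k}+\gamma/k,\qquad\beta(\gamma)=\sigma\sqrt{\gamma/k}+\gamma/k.$$
For the empty sample we set $\mathrm{UCB}=\infty$.

We call $S$ *$\zeta$-accurate* for $f$ if $|\bar f-Pf|\le\beta(\zeta)$ and $|\hat\sigma-\sigma|\le\sqrt{\zeta/k}$.

**Lemma 1.** *For fixed $f$, the sample fails to be $\zeta$-accurate with probability at most $4e^{-\zeta/4}$. If it is $\zeta$-accurate and $\gamma\ge16\zeta$, then*
$$Pf+\tfrac23\beta(\gamma)\le \mathrm{UCB}(f,S,\gamma)\le Pf+\tfrac43\beta(\gamma).$$

*Proof.* By Theorems 3 and 10 of Maurer and Pontil (2009), each of
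$$|\bar f-Pf|\le\sigma\sqrt{2y/k}+y/(3k),\qquad|\hat\sigma-\sigma|\le\sqrt{2y/(k-1)}$$
fails with probability at most $2e^{-y}$. Taking $y=\zeta/4$ gives the first claim. For the second,
$$|\mathrm{UCB}(f,S,\gamma)-Pf-\beta(\gamma)|\le\beta(\zeta)+\frac{\sqrt{\zeta\gamma}}k\le\frac\sigma4\sqrt{\frac\gamma k}+\frac{5\gamma}{16k}\le\frac{\beta(\gamma)}3.\qquad\square$$

## 4 The algorithm: validated optimistic weights

Our method, "validated optimistic weights" (VOW), is given as Algorithm 1. In episode $t$, each pair $z$ has a training sample $S_t(z)$ and a *level* $\gamma_t(z)$, both specified in Section 4.1.

After seeing $G_t$, the algorithm sets $U_t(u)=G_t(u)$ on paths and works backwards. For a prefix $g$ ending in $z$ and a nonterminal history $h$, it computes
$$
\begin{aligned}
Q_t(g)&=\min\Big\{\max_wG_t(gw),\ \mathrm{UCB}\big(U_t(g\,\cdot),S_t(z),\gamma_t(z)\big)\Big\},\\
U_t(h)&=\frac1\eta\ln\sum_a\pi_t(a|h)\,e^{\eta Q_t(ha)}.
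\end{aligned}\tag{2}
$$
Here $U_t(g\,\cdot)$ is the function $x\mapsto U_t(gx)$. The next policy is
$$\pi_{t+1}(a|h)=\pi_t(a|h)\,e^{\eta(Q_t(ha)-U_t(h))}.\tag{3}$$
By induction, $0\le U_t(h)\le\max_wG_t(hw)$, so all values lie in $[0,1]$.

Our main result follows. A more detailed bound is stated as Theorem 3 in Appendix A.

**Theorem 1.** *Let $\eta=\min\{1,\sqrt{N/T}\}$. For every $T\ge1$, every $P$ and every sequence of return functions with memory $M$, with probability at least $1-\delta$ VOW satisfies*
$$\hat L_T\le C\sqrt{NTJ\kappa}.$$
*In particular, with $\delta=1/(2T)$,*
$$V_T^*-\mathbb E\Big[\sum_{t=1}^Tv_t(\pi_t)\Big]=\tilde O\Big(\sqrt{|\mathcal X||\mathcal A|\,T\,\min\{\ln(2M),L\}}\Big).$$

### 4.1 The confidence levels

A fair coin labels each episode as a *training* or a *validation* episode. Each pair keeps one list of observed successors for each label. Let $n_t(z)$ and $n'_t(z)$ be the lengths of the training and validation lists before episode $t$.

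Set $k_t(z)=0$ if $n_t(z)<12\iota$. Otherwise let $k_t(z)$ be the largest power of two not exceeding $n_t(z)/2$, which is at least $4$. The samples $S_t(z)$ and $S'_t(z)$ are the first $k_t(z)$ entries of the two lists. Both sizes are thus determined by the training list alone, which is essential in Lemma 3.

Define
$$\mathcal F_t(z)=\Big\{U_t(g\,\cdot)-\min_xU_t(gx):\ g\text{ ends in }z\Big\},\qquad\gamma'_t(z)=64\big(\iota+\ln|\mathcal F_t(z)|\big).$$
A level $\gamma$ *passes* at $z$ if
$$\mathrm{UCB}(f,S_t(z),\gamma)\ge \mathrm{UCB}(f,S'_t(z),\gamma'_t(z))\quad\text{for all }f\in\mathcal F_t(z).\tag{4}$$

---

**Algorithm 1** The VOW algorithm.

**Input:** layers, action set, horizon $T$, parameters $\eta\in(0,1]$ and $\delta\in(0,1)$.

**Initialization:** $\pi_1$ is uniform, all lists are empty, and $\gamma(z)=1$ for every pair $z$.

**For** $t=1,\dots,T$:

1. Traverse a path following $\pi_t$, observe $G_t$, and set $U_t=G_t$ on paths.
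2. For $l=L-1,\dots,0$:
   - (a) For each pair $z$ of layer $l$ with $0<k_t(z)\le n'_t(z)$, double $\gamma(z)$ as long as $\gamma(z)<k_t(z)$ and $\gamma(z)$ does not pass (4).
   - (b) Set $\gamma_t(z)=\gamma(z)$ for all pairs of layer $l$, and compute (2) in this layer.
3. Compute $\pi_{t+1}$ by (3).
4. Toss the coin and append the transitions of the episode to the corresponding lists.

---

### 4.2 Dynamic programming over equivalence classes

**Lemma 2.** *Whatever samples and levels are used in (2), we have $|\mathcal F_t(z)|\le M$ for all $t$ and $z$.*

*Proof.* Let $g,g'$ be equivalent, with $G_t(gw)-G_t(g'w)=D_t$ for all continuations $w$. Suppose that $\pi_t$ agrees on corresponding extensions of $g$ and $g'$, as it does for $t=1$.

The operations in (2) commute with adding a constant, and the sample and level depend only on the last pair. By backward induction, the values of $Q_t$ and $U_t$ on corresponding extensions therefore differ by $D_t$. By (3), $\pi_{t+1}$ again agrees on them. Hence $g$ and $g'$ contribute the same element to every $\mathcal F_t(z)$. $\square$

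Suppose that the returns are sums of rewards depending on the current pair and on the state of a known $M$-state deterministic automaton. The same argument shows that VOW can then be run on the product of the automaton and $\mathcal X$, in time $\tilde O(M|\mathcal A||\mathcal X|^2)$ per episode. For ordinary sums its policies are Markov. For general returns, the running time is polynomial in the size of the table of $G_t$, which is exponential in $L$.

## 5 Analysis

We generate all randomness in advance. It consists of the coins, the variables used to draw the actions, and two independent i.i.d. sequences $\xi(z)$ and $\xi'(z)$ with law $P(\cdot|z)$ for each pair. The $i$-th training visit to $z$ moves to $\xi_i(z)$, and the $i$-th validation visit moves to $\xi'_i(z)$. This does not change the law of the process.

A *schedule* is a nondecreasing sequence of length $T$ with values in $\{0,1,2,4,\dots,2^{J-1}\}$. It is determined by the times at which it first reaches each power of two, so there are at most $(T+1)^J\le e^{J^2}$ schedules. Both $(k_t(z))_t$ and $(\gamma_t(z))_t$ are schedules.

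The first lemma shows that the validation samples remain reliable although they are reused.

**Lemma 3.** *With probability at least $1-\delta/2$, the following holds for all $t,z$ with $k_t(z)>0$: we have $n'_t(z)\ge k_t(z)$, and $S'_t(z)$ is $(\gamma'_t(z)/16)$-accurate for every $f\in\mathcal F_t(z)$.*

*Proof.* Given the past, the label of an episode is independent of its path. Hence $(4/3)^{n_t(z)}(2/3)^{n'_t(z)}$ is a nonnegative martingale starting at $1$. If $n'_t(z)<k_t(z)$, then $n_t(z)\ge12\iota$ and $n'_t(z)<n_t(z)/2$, so the martingale exceeds $(32/27)^{6\iota}>e^\iota$. By the maximal inequality, such a shortage occurs for some $t,z$ with probability at most $Ne^{-\iota}\le\delta/4$.

On the same probability space, define an *ideal run*. It performs steps 2 and 3 for every $t$, but generates paths only in training episodes. In step 2(a) it drops the condition on $n'_t(z)$ and reads the first $k_t(z)$ entries of $\xi'(z)$ directly. If the real run has no shortage, the two runs compute the same levels, values and policies. It therefore suffices to prove accuracy in the ideal run.

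Fix a pair $z$ and a schedule $s$. Modify the ideal run by switching off the test at $z$ and prescribing $\gamma_t(z)=s_t$. All other tests stay in place. The modified run never reads $\xi'(z)$, so its $k_t(z)$ and $\mathcal F_t(z)$ are independent of $\xi'(z)$. Conditioning on all other randomness and applying Lemma 1, we find that accuracy fails at $(t,z)$ with conditional probability at most
$$4|\mathcal F_t(z)|\,e^{-\gamma'_t(z)/64}=4e^{-\iota}.$$
A union bound over $t$, $z$ and $s$ gives $4NTe^{J^2-\iota}=\delta/4$. For each $z$, the ideal run coincides with the modified run in which $s$ is its own sequence of levels at $z$. This proves the lemma. $\square$

Validation makes every backup optimistic, which lets us bound the value of the best policy.

**Lemma 4.** *On the event of Lemma 3,*
$$V_T^*\le\sum_{t=1}^TU_t(x_0)+\frac{L\ln|\mathcal A|}\eta.$$

*Proof.* Let $g$ end in $z$ and put $f=U_t(g\,\cdot)$. We claim that $Q_t(g)\ge Pf$.

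The first term of the minimum in (2) is at least $\max f$. The second is at least $1$ if $k_t(z)=0$ or $\gamma_t(z)\ge k_t(z)$. In the remaining case $\gamma_t(z)$ passes (4). Since accuracy and (4) are unaffected by shifting $f$, Lemma 1 gives
$$\mathrm{UCB}(f,S_t(z),\gamma_t(z))\ge \mathrm{UCB}(f,S'_t(z),\gamma'_t(z))\ge Pf.$$
This proves the claim.

Let $h_l$ be the history of a path up to layer $l$. For any policy $\pi$,
$$v_t(\pi)-U_t(x_0)=\mathbb E^\pi\sum_{l=0}^{L-1}\big(U_t(h_{l+1})-U_t(h_l)\big)\le\mathbb E^\pi\sum_{l=0}^{L-1}\big(Q_t(h_la_l)-U_t(h_l)\big).$$
By (3), every $h$ and $a$ satisfy
$$\sum_{t=1}^T\big(Q_t(ha)-U_t(h)\big)=\frac1\eta\ln\frac{\pi_{T+1}(a|h)}{\pi_1(a|h)}\le\frac{\ln|\mathcal A|}\eta.$$
Summing the previous display over $t$ completes the proof. $\square$

The training sample of a single pair may be badly overfitted, but this cannot happen at many pairs at once. Let $\zeta(z)$ be the smallest $\zeta\ge0$ such that $S_t(z)$ is $\zeta$-accurate for all $f\in\mathcal F_t(z)$ and all $t$ with $k_t(z)>0$. The next lemma adapts the profile argument of Zhang et al. (2025) and is proved in Appendix B.

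**Lemma 5.** *With probability at least $1-\delta/4$, we have $\sum_z\zeta(z)\le16N\kappa$.*

It remains to compare the optimistic values with what the learner earns. Let $s_t^2$ be the variance of $G_t$ on a path generated by $\pi_t$ and $P$. The following lemma is proved in Appendix C.

**Lemma 6.** *With probability at least $1-\delta$, the events of Lemmas 3 and 5 hold and, for all $\lambda\in[\eta,1]$,*
$$\sum_{t=1}^TU_t(x_0)\le\sum_{t=1}^Tv_t(\pi_t)+\lambda\sum_{t=1}^Ts_t^2+\frac{CNJ\kappa}\lambda.$$

## 6 A matching lower bound

**Theorem 2.** *There are universal constants $c,d_0>0$ with the following property. Assume that $2\log_2|\mathcal X|\le L\le|\mathcal X|/4$, and let $d$ be an integer with $d_0\le d\le L/4$. For every $T$ and every learner, there is an instance of the target criterion (1) with at most $26d$ distinct reward functions and memory at most $6^d$, on which*
$$\mathbb E\hat L_T\ge\frac{c}{(\ln d)^{3/2}}\min\big\{T,\sqrt{dNT}\big\}.$$

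The construction uses the tree of perturbed uniform transitions of Jin et al. (2020). The learner must commit to $d$ bits before the random transition. A single reward function cannot remember these bits, but a random one can test whether the learner later repeats them, by the fingerprinting idea of Freivalds (1979).

For $\theta\in[-1,1]^d$, let $\|\theta\|=\frac1d\sum_i|\theta_i|$, and let $P_\theta(i,y)=(1+y\theta_i)/(2d)$ on $\{1,\dots,d\}\times\{\pm1\}$. The following lemma is proved in Appendix D by moment matching (Lepski et al., 1999; Cai and Low, 2011).

**Lemma 7.** *For $d\ge d_0$ and $n\ge0$, there are priors $\Lambda_0,\Lambda_1$ on $[-1,1]^d$ with two properties.*

1. *For all $\theta^0,\theta^1$ in their respective supports, $\|\theta^1\|-\|\theta^0\|\ge\Delta$, where $\Delta=c\min\{1,\sqrt{d/n}\}/(\ln d)^{3/2}$ and $d/0=\infty$.*
2. *Draw $\theta$ from the prior and then $n$ independent samples from $P_\theta$. The two resulting laws of the samples are within total variation distance $1/4$.*

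*Proof of Theorem 2.* **The graph.** Name two actions $0$ and $1$. All other actions behave like action $0$, except at the leaves of the tree below. An episode has four stages.

1. The first $d$ layers have one state each. The actions taken there form a vector $\alpha\in\{0,1\}^d$.
2. Next comes a deterministic binary tree with $2^q$ leaves, where $|\mathcal X|/32<2^q\le|\mathcal X|/16$. We call its $m=2^q|\mathcal A|\ge N/32$ leaf-action pairs *arms*.
3. Arm $z$ leads to one of $2d$ states $(i,y)$, drawn from $P_{\theta_z}$.
4. Three parallel tracks run through the remaining nonterminal layers. From $(i,y)$, action $0$ enters the *check* track. Action $1$ enters the *win* track with probability $7/8$, and the *lose* track otherwise. The first $d$ actions on the check track form $\alpha'\in\{0,1\}^d$.

Since $q\le L/2-4$, the tracks have length $L-d-q-2\ge d+2$. At most $3L+2^{q+1}+2d\le|\mathcal X|$ states are used, and the rest are made unreachable.

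**The rewards.** For $\rho\in\{\pm1\}^d$, define $r_\rho$ as follows.

- The choice $\alpha_j$ earns $(1+\rho_j\alpha_j)/2$.
- The state $(i,y)$ earns $(1-\rho_iy)/2$.
- The choice $\alpha'_j$ earns $(1-\rho_j\alpha'_j)/2$.
- The first $d+2$ steps earn $1$ each on the win track and $0$ on the lose track.
- All other rewards are $1/2$.

The target is always reached on the win track and never on the lose track. On the check track the total reward is $L/2+\langle\rho,\phi\rangle/2$, where
$$\phi=\alpha-ye_i-\alpha'\in\{-2,\dots,2\}^d$$
and $e_i$ is the $i$-th unit vector. The learner can make $\phi=0$ if and only if $y=2\alpha_i-1$.

For $\phi\ne0$, a uniform $\rho$ has $\langle\rho,\phi\rangle\neq0$ with probability at least $1/2$. Since $5^de^{-13d/8}<1$, Hoeffding's inequality yields a list of $13d$ sign vectors such that each nonzero $\phi\in\{-2,\dots,2\}^d$ has a nonzero inner product with at least a quarter of them. Add their negatives to the list. In each episode, use $r_\rho$ with $\rho$ drawn independently and uniformly from this list. A check with $\phi\ne0$ then succeeds with probability at most $7/8$.

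The partial sums of any prefix, reachable or not, are determined by a vector in $\{-2,\dots,2\}^d$ and by the difference between the numbers of rewarded win and lose steps. Hence $M\le(2d+5)5^d\le6^d$ for large $d_0$.

**The regret.** The rewards of an episode are independent of its path. Given $\alpha$ and the arm $z$, the expected return is therefore at most
$$\frac78+\frac18\,\mathbb P(y=2\alpha_i-1)\le\frac{15+\|\theta_z\|}{16}.\tag{5}$$
A policy depending only on the transition function attains the right-hand side. It takes $\alpha$ from the signs of $\theta_z$ and enters the check track exactly when it can make $\phi=0$.

Apply Lemma 7 with $n=\lfloor4T/m\rfloor$. For large $d_0$ we have $m\ge8$, so $n\le T/2$. First draw all $\theta_z$ independently from $\Lambda_0$. Some arm $z^*$ is used at most $T/m$ times in expectation. It is therefore used at most $n$ times with probability at least $3/4$.

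This event is determined by the first $n$ successors of $z^*$ and by randomness independent of them. If $\theta_{z^*}$ is drawn from $\Lambda_1$ instead, the event still has probability at least $1/2$. Under this prior $z^*$ is the best arm, and by (5) each episode using another arm loses at least $\Delta/16$. The average regret is thus at least $T\Delta/64$. Since $n\le128T/N$, this is the claimed bound, and some realization of the transitions and rewards attains it. $\square$

**Corollary 1.** *Assume $2\log_2|\mathcal X|\le L\le|\mathcal X|/4$. For every $T$, up to powers of $\ln(NT)$, the minimax expected regret equals*

- *$\min\{T,\sqrt{NT\min\{\ln(2M),L\}}\}$ for sequences with memory at most $M$;*
- *$\min\{T,\sqrt{NT\min\{K,L\}}\}$ for the target criterion with at most $K$ distinct reward functions.*

*Proof.* The upper bounds follow from Theorem 1 and the bounds on $M$ in Section 2. For the lower bounds, apply Theorem 2 with $d=\lfloor\min\{\log_6M,L/4\}\rfloor$ and $d=\lfloor\min\{K/26,L/4\}\rfloor$, respectively.

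If $d<d_0$, it suffices to prove a bound of order $\min\{T,\sqrt{NT}\}$. Let each arm of the tree lead to one of two states with fixed rewards $0$ and $1$, and let all other rewards be $1/2$. Then $K=M=1$, and the problem is an $m$-armed Bernoulli bandit. Its minimax regret is at least $\min\{T,\sqrt{mT}\}/20$ (Auer et al., 2002, proof of Theorem 5.1). $\square$

## 7 Conclusions and future work

We have determined, up to logarithmic factors, the minimax regret for changing path-dependent returns under unknown transitions. The analysis separates two requirements on the estimates. Optimism is needed at every pair and comes from validation (Lemmas 3 and 4). Accuracy is needed only on average over the pairs (Lemmas 5 and 6).

Both arguments use that the returns are fixed in advance, and we do not know the rate for path-dependent returns chosen by an adaptive adversary. Another open case is a Lipschitz utility of the total reward. Its memory can be exponential in $L$, but our lower bound needs a sharp threshold. Finally, VOW is not computationally efficient for the target criterion when $K$ is large.

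## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.
- Blum, A. and Hardt, M. (2015). The Ladder: A reliable leaderboard for machine learning competitions. In *ICML*.
- Bourel, H., Jonsson, A., Maillard, O.-A., and Talebi, M. S. (2023). Exploration in reward machines with low regret. In *AISTATS*.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041.
- Chatterji, N. S., Pacchiano, A., Bartlett, P. L., and Jordan, M. I. (2021). On the theory of reinforcement learning with once-per-episode feedback. In *NeurIPS*.
- Domingues, O. D., Ménard, P., Kaufmann, E., and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In *ALT*.
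- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. In *NIPS*.
- Even-Dar, E., Kakade, S. M., and Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research*, 34(3):726–736.
- Freivalds, R. (1979). Fast probabilistic algorithms. In *MFCS*.
- Hoda, S., Gilpin, A., Peña, J., and Sandholm, T. (2010). Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research*, 35(2):494–512.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. (2020). Reward-free exploration for reinforcement learning. In *ICML*.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.
- Levy, O., Rosenberg, A., Cohen, A., and Mansour, Y. (2026). Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067.
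- Li, M. and Tsuchiya, T. (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
- Lin, X. and Zhang, X. (2024). Efficient reinforcement learning in probabilistic reward machines. arXiv:2408.10381.
- Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. In *COLT*.
- Neu, G., György, A., and Szepesvári, Cs. (2010). The online loop-free stochastic shortest-path problem. In *COLT*.
- Neu, G., György, A., and Szepesvári, Cs. (2012). The adversarial stochastic shortest path problem with unknown transition probabilities. In *AISTATS*.
- Rosenberg, A. and Mansour, Y. (2019). Online convex optimization in adversarial Markov decision processes. In *ICML*.
- Schlisselberg, O., Cohen, A., and Mansour, Y. (2026). Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469.
- Tiapkin, D., Chzhen, E., and Stoltz, G. (2025). Narrowing the gap between adversarial and stochastic MDPs via policy optimization. In *AISTATS*.
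- Zhang, M. (2026). B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.
- Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. (2025). Settling the sample complexity of online reinforcement learning. *Journal of the ACM*, 72(3).

## A The detailed bound

Adding the inequalities of Lemmas 4 and 6 gives the following statement.

**Theorem 3.** *For any $\eta\in(0,1]$, with probability at least $1-\delta$, VOW satisfies*
$$\hat L_T\le\frac{L\ln|\mathcal A|}\eta+\lambda\sum_{t=1}^Ts_t^2+\frac{CNJ\kappa}\lambda\qquad\text{for all }\lambda\in[\eta,1].$$

To derive Theorem 1, note that it is trivial when $NJ\kappa>T$, because $\hat L_T\le T$. Otherwise take $\lambda=\sqrt{NJ\kappa/T}\in[\eta,1]$, and use $s_t^2\le1$ and $L\ln|\mathcal A|\le N$. The bound in expectation follows from $\hat L_T\le T$ and $\ln M\le L\ln N$.

Theorem 3 also gives a first-order bound. Suppose that a number $V>0$ with $\min\{V_T^*,T-V_T^*\}\le V$ is known. Since $s_t^2\le v_t(\pi_t)(1-v_t(\pi_t))$, we have $\sum_ts_t^2\le V+\hat L_T$ whenever $\hat L_T\ge0$. The choices $\eta=\min\{\frac12,\sqrt{N/V}\}$ and $\lambda=\min\{\frac12,\sqrt{NJ\kappa/V}\}$ then yield
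$$\hat L_T\le C\big(\sqrt{NJ\kappa V}+NJ\kappa\big).$$

## B Proof of Lemma 5

For every pair, fix a possible schedule of sample sizes and a possible schedule of levels. There are at most $e^{2NJ^2}$ such choices. Run the recursions (2) and (3) with these schedules, taking the samples from $\xi$, and define $\zeta(z)$ for this run.

By induction on $t$ and backward induction on $l$, the values of $\pi_t$ and $U_t$ at histories ending in layer $l$ depend only on the training sequences of layers $l,\dots,L-1$.

Condition on the training sequences of all layers after $l$. For a pair $z$ of layer $l$, the sets $\mathcal F_t(z)$ are then fixed, and $\zeta(z)$ is a function of $\xi(z)$ alone. These variables are therefore conditionally independent. By Lemmas 1 and 2, each satisfies $\mathbb P(\zeta(z)>y)\le4TMe^{-y/4}$. Hence, conditionally,
$$\mathbb E\,e^{\zeta(z)/8}\le\int_0^\infty\min\{1,4TM/v^2\}\,dv=4\sqrt{TM}.$$
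Integrating out the layers in the order $0,1,\dots,L-1$ gives
$$\mathbb E\exp\Big(\frac18\sum_z\zeta(z)\Big)\le(16TM)^{N/2}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/4$ every choice of schedules satisfies
$$\sum_z\zeta(z)\le4N\ln(16TM)+16NJ^2+8\ln\frac4\delta\le16N\kappa.$$
The real run coincides with the run given by its own schedules. $\square$

## C Proof of Lemma 6

For a prefix $g$ ending in $z$, let $f=U_t(g\,\cdot)$ have mean $Pf$ and variance $\sigma^2$ under $P(\cdot|z)$. Let $b_t(g)$ be the smallest $b\ge0$ such that
$$Q_t(g)\le Pf+\sigma\sqrt b+b.\tag{6}$$
Clearly $b_t(g)\le1$. Since $G_t$ is fixed in advance, $b_t$ is determined before episode $t$. Put $B_t=\mathbb E^{\pi_t}\sum_lb_t(h_la_l)$.

**The levels.** Work on the events of Lemmas 3 and 5. Let $\gamma\ge\max\{16\zeta(z),4\gamma'_t(z)\}$. Then $\beta(\gamma)\ge2\beta(\gamma'_t(z))$, so Lemma 1 gives, for every $f\in\mathcal F_t(z)$,
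$$\mathrm{UCB}(f,S_t(z),\gamma)\ge Pf+\tfrac43\beta(\gamma'_t(z))\ge \mathrm{UCB}(f,S'_t(z),\gamma'_t(z)).$$
Such a level passes and is not doubled. Since $\gamma'_t(z)\le64\kappa$, it follows that
$$\gamma_t(z)\le\Gamma(z):=32\zeta(z)+512\kappa,\qquad\sum_z\Gamma(z)\le1024N\kappa.$$
If $k_t(z)>0$, monotonicity in the level and Lemma 1 give
$$Q_t(g)\le Pf+\tfrac43\beta(\Gamma(z))\le Pf+\beta(2\Gamma(z)).$$
Thus $b_t(g)\le2\Gamma(z)/k_t(z)$.

**The sum of the $B_t$.** Let $Y_t\in[0,L]$ be the sum of $b_t$ along the path of episode $t$ if it is a training episode, and $0$ otherwise. A pair receives at most $13\kappa$ training visits while $k_t(z)=0$. For each power of two $k$, it receives at most $2k$ training visits while $k_t(z)=k$. On the two events above, therefore,
$$\sum_tY_t\le13N\kappa+4J\sum_z\Gamma(z)\le CNJ\kappa.$$

Given the past, $Y_t$ has mean $B_t/2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(B_s/4-Y_s)/L\big)$ is a supermartingale. Outside a further event of probability $\delta/4$,
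$$\sum_tB_t\le4\sum_tY_t+4L\ln\frac4\delta\le CNJ\kappa.\tag{7}$$

**One episode.** Fix $\lambda\in[\eta,1]$. We have $e^y\ge1+y+y^2/3$ for $y\ge-1$, and $\ln(1+y)\ge3y/4$ on $[0,1/3]$. These give
$$\frac1\lambda\ln Pe^{\lambda f}\ge Pf+\frac{\lambda\sigma^2}4.$$
Combining this with (6) and $\sigma\sqrt b\le\lambda\sigma^2/4+b/\lambda$, we obtain $\lambda Q_t(g)\le\ln Pe^{\lambda f}+2b_t(g)$. Since $\lambda Q_t(g)\le1$, the mean value theorem yields
$$e^{\lambda Q_t(g)}\le Pe^{\lambda f}+6b_t(g).$$
Since $\lambda\ge\eta$, Jensen's inequality and (2) give
$$e^{\lambda U_t(h)}\le\sum_a\pi_t(a|h)\,e^{\lambda Q_t(ha)}.$$
Apply the last two inequalities alternately, starting at $x_0$. Using $e^y\le1+y+y^2$ for $y\le1$, we get
$$e^{\lambda U_t(x_0)}\le\mathbb E^{\pi_t}e^{\lambda G_t}+6B_t\le e^{\lambda v_t(\pi_t)}\big(1+\lambda^2s_t^2+6B_t\big).$$
Hence $U_t(x_0)\le v_t(\pi_t)+\lambda s_t^2+6B_t/\lambda$. Summing over $t$ and using (7) proves the lemma. The total failure probability is at most $\delta/2+\delta/4+\delta/4=\delta$. $\square$

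## D Proof of Lemma 7

Let $p$ be the smallest even integer with $p\ge\log_2d$, and take $d_0$ large enough that $p\ge4$. Let $\varepsilon_1,\dots,\varepsilon_p$ be independent uniform signs, with sum $W$ and product $\chi$. For $j<p$ we have $\mathbb E[W^j\chi]=0$. The conditional laws of $W$ given $\chi=1$ and $\chi=-1$ therefore share their first $p-1$ moments.

Write $W'=\varepsilon_3+\dots+\varepsilon_p$, which is even. Averaging over $\varepsilon_1,\varepsilon_2$ gives
$$\mathbb E\big[|W|\varepsilon_1\varepsilon_2\mid\varepsilon_3,\dots,\varepsilon_p\big]=\tfrac14\big(|W'+2|+|W'-2|-2|W'|\big)=\mathbb I\{W'=0\}.$$
The product $\varepsilon_3\cdots\varepsilon_p$ is constant on $\{W'=0\}$. Hence the two conditional means of $|W|$ differ by
$$D=2\,\mathbb P(W'=0)\ge\sqrt{2/p}.$$

Set $\epsilon=\min\{1/p,\sqrt{d/(44np)}\}$. Let $\Lambda'_0$ and $\Lambda'_1$ have i.i.d. coordinates distributed as $\epsilon W$ under the two conditional laws, with $\Lambda'_1$ having the larger mean absolute value.

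Under either prior, Chebyshev's inequality shows that $\|\theta\|$ is within $\epsilon D/4$ of its mean except with probability $8p^2/d$. This is at most $1/16$ for large $d_0$. Let $\Lambda_0,\Lambda_1$ be the priors conditioned on these events. The norms on their supports differ by at least $\epsilon D/2$, which proves the first property.

Conditioning moves each prior by at most $1/16$ in total variation. It thus suffices to bound by $1/8$ the distance between the sample laws under $\Lambda'_0$ and $\Lambda'_1$.

The indices $i$ in the samples are uniform and independent of $\theta$. Given the indices, the signs belonging to different coordinates are independent. Suppose that coordinate $i$ is observed $\nu$ times. With respect to the uniform distribution, its signs have density
$$\sum_{I\subseteq\{1,\dots,\nu\}}\mathbb E\big[\theta_i^{|I|}\big]\prod_{j\in I}y_j.$$
The coefficients under the two priors agree for $|I|<p$, and otherwise differ by at most $2(\epsilon p)^{|I|}$. By the Cauchy–Schwarz inequality and Parseval's identity, the distance for this coordinate is at most
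$$\Big(\sum_{j\ge p}\binom \nu j(\epsilon p)^{2j}\Big)^{1/2}.$$

The count $\nu$ is binomial with parameters $n$ and $1/d$, so $\mathbb E\binom\nu j\le(en/(dj))^j$. By the choice of $\epsilon$, the $j$-th term has mean at most $(e/44)^j\le16^{-j}$. Jensen's inequality and summation over the $d$ coordinates bound the total distance by
$$\sqrt2\,d\,4^{-p}\le\sqrt2/d\le1/8.\qquad\square$$
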